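# Lower Bounds and Gap-Free Rates for a Truncated Empirical Eigenfunction-Based Ranking Algorithm

Claude

*Autonomous unpublished manuscript*

We study how closely the truncated empirical eigenfunction algorithm for ranking follows its population version when no eigenvalue gap is assumed. Kernels and labels are bounded, and errors are measured in the RKHS norm. For infinite rank and noise variance bounded below, the rate $m^{-1/2}$ holds only when the target has a finite eigenfunction expansion. We then discard a fraction $\tau$ of the thresholds in $(\epsilon,2\epsilon]$, put $D=\tau\sqrt{m\epsilon}$, and bound the effective dimension by $n\le1/\epsilon$. For noise-free labels, targets in the unit ball, small $\tau$, and large $n$ and $D$, we find two exact worst-case orders. The distance to the truncated target is $\min\{D^{-1/2},\sqrt n/D\}$, which no learner improves. The squared error exceeds the squared truncation error by $\sqrt{\log\min\{n,D\}}/D$. We also give bounds with noise and source conditions, and a sharp gap-free inequality for spectral projections of compact self-adjoint operators.

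## 1. Introduction

Empirical eigenfunctions of a kernel provide small data dependent hypothesis spaces, and they have been used in classification and regression [1, 2]. Xu, Fang, and Wang [3] brought them to ranking. Their algorithm keeps the eigenfunctions whose eigenvalues reach a threshold. Their error bounds involve no eigenvalue gap, and they state the rate $m^{-1/2}$ for regular targets. This paper gives lower bounds and examples that show how far such gap-free statements can be taken.

*1.1. The Ranking Problem.* Let $X$ be a compact metric space, $\rho$ a probability measure on $X\times[0,1]$, and $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ an independent sample from $\rho$, with $m\ge2$. A scoring function $f$ is judged by $\mathbb E(y-y'-f(x)+f(x'))^2$, taken over two independent examples. The regression function $f_\rho(x)=\mathbb E(y\mid x)$ minimizes this error. As in [3], we take it as the target.

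*1.2. The Kernel and the Spectral Projections.* Let $K$ be a Mercer kernel with $K(x,x)\le1$, and let $(\mathcal H_K,\|\cdot\|)$ be its reproducing kernel Hilbert space. We always assume $f_\rho\in\mathcal H_K$. Put $\xi=K_x-\mathbb EK_x$, so that $\|\xi\|\le2$. Let $\xi_i$ be its sample values and $\bar\xi$ their mean. The operators of [3, 4] are

$$L=\mathbb E\,\xi\otimes\xi,\qquad \hat L=\frac1{m-1}\sum_{i=1}^m(\xi_i-\bar\xi)\otimes(\xi_i-\bar\xi).\tag{1}$$

The eigenvalues $\lambda_l$ of $L$ sum to at most $1$. For a self-adjoint operator $A$, write $P_t(A)=1_{[t,\infty)}(A)$ and $Q_t(A)=I-P_t(A)$. We abbreviate these to $P_t,Q_t$ for $L$ and to $\hat P_t,\hat Q_t$ for $\hat L$.

Given $r\ge0$, $0\le\sigma\le1$, $0<\epsilon\le1/2$, and $n\ge1$, let $\mathcal P$ be the class of measures with

$$f_\rho=L^rg,\quad\|g\|\le1,\qquad|y-f_\rho(x)|\le\sigma\ \text{a.s.},\qquad\sum_l\min\{1,\lambda_l/\epsilon\}\le n.\tag{2}$$

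Here $L^0=I$. The noise condition is automatic for $\sigma=1$, and the last condition is automatic for $n=1/\epsilon$.

*1.3. The Ranking Algorithm.* For a threshold $t>0$, the output $f_t^{\mathbf z}$ minimizes the empirical ranking error over the range of $\hat P_t$. With $\zeta_i=y_i-f_\rho(x_i)$, the representer theorem [3, Theorem 7] reads

$$f_t^{\mathbf z}=\hat P_tf_\rho+N_t,\qquad N_t=\hat L^{-1}\hat P_tU,\qquad U=\frac1{m-1}\sum_{i=1}^m\zeta_i(\xi_i-\bar\xi).\tag{3}$$

Consequently,

$$\|f_t^{\mathbf z}-f_\rho\|^2=\|\hat Q_tf_\rho\|^2+\|N_t\|^2.\tag{4}$$

*1.4. The Limits of the Convergence Rate.* The rate $m^{-1/2}$ is stated in [3, Theorem 13] for $r\ge1$. The constant in its proof contains the reciprocal of the threshold, and that threshold tends to zero with $m$. Theorem 9 shows that this dependence cannot be removed. For infinite rank and noise variance bounded below, the rate forces $f_\rho$ to be a finite combination of eigenfunctions.

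What remains is to compare the algorithm with its population version $P_tf_\rho$. We study

$$\|f_t^{\mathbf z}-P_tf_\rho\|\qquad\text{and}\qquad\Delta_t=\|f_t^{\mathbf z}-f_\rho\|^2-\|Q_tf_\rho\|^2.\tag{5}$$

The second quantity is the remainder left when the approximation terms in [3, Theorem 12] are replaced by the exact truncation error.

An eigenvalue may lie at $t$, so some thresholds must be excluded. We exclude a fraction $\tau$ of $(\epsilon,2\epsilon]$ and put

$$\begin{gathered}D=\tau\sqrt{m\epsilon},\qquad\nu=\sigma\sqrt{\frac n{m\epsilon}},\\ \Psi=\min\Big\{1,\frac1{\sqrt D},\frac{\sqrt n}D\Big\},\qquad\Phi=\min\Big\{1,\frac{\sqrt{\log(e+\min\{n,D\})}}D\Big\}.\end{gathered}\tag{6}$$

Suppose that $2000\le n\le1/\epsilon$, $\nu\le\epsilon^r$, $\tau\le\min\{1/128,\epsilon^{r-1/2}\}$, and $D$ exceeds an absolute constant. Theorems 8, 11, and 12 then show that the worst-case orders of the quantities (5), over kernels and over $\mathcal P$, are

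$$\nu+\epsilon^r\Psi\qquad\text{and}\qquad\nu^2+\epsilon^{2r}\Phi.$$

The first order is optimal among all learners, and its second term decays only like $m^{-1/4}$ while $D\le n$. The logarithm in the second order is forced by an example built from the Haar system.

Earlier bounds for spectral cut-off, such as [5, 6], are minimax optimal for estimating $f_\rho$. They contain a multiple of the worst-case bias, so they do not show that either quantity in (5) tends to zero for fixed $t$. Bounds for $\hat P_t-P_t$, from Davis and Kahan [7] to [8–11], depend on an absolute or relative gap. This obstacle is pointed out in [12, Section 5.4]. Counting eigenvalues provides a gap of order $\tau\epsilon/n$ at most thresholds. With a perturbation of size $\sqrt{\epsilon/m}$, the Davis–Kahan bound is then $n/D$ in place of $\Psi$, and it says nothing once $n\ge D$. Gap-free results are known for the reconstruction error [13], and for approximate projections that disregard eigenvalues near the threshold [14].

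Several ideas below are borrowed. Averaging spectral projections over the threshold appears in Connes [15], for the Hilbert–Schmidt distance between projections. Lemma 1 develops Heinz's integral formula for the Sylvester equation [16, Section VII.2], and Lemma 10 is a variant of Assouad's method [17]. A factor $\sqrt{\log}$ also occurs in lower bounds for operator moduli of continuity [18]. To our knowledge, the rates $\Psi$ and $\Phi$, their optimality, and Theorem 3 are new.

Throughout, $c$ and $C$ denote positive constants depending at most on $r$, and $|\cdot|$ applied to a set denotes Lebesgue measure.

## 2. The Perturbation Theorem

In this section $A$ and $B$ are compact self-adjoint operators on a real separable Hilbert space, and $E=A-B$. Let $(\beta_k,v_k)$ be a complete orthonormal eigensystem of $B$. For $f=\sum f_kv_k$ and $t\in\mathbb R$, define

$$\mu=\sum_kf_k^2\delta_{\beta_k},\qquad f_s^+=e^{-s|B-t|}P_t(B)f,\qquad f_s^-=e^{-s|B-t|}Q_t(B)f.$$

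For $T\ge0$, put

$$\begin{gathered}J^\pm=\|f_T^\pm\|+\int_0^T\|Ef_s^\pm\|\,ds,\qquad J^2=(J^+)^2+(J^-)^2,\\ Z=\int_0^T\langle Ef_s^+,f_s^-\rangle\,ds.\end{gathered}$$

If $t\notin\operatorname{supp}\mu$, we also allow the limit $T=\infty$.

**Lemma 1.** *We have*

$$\|(P_t(A)-P_t(B))f\|\le J,\qquad\big|\|Q_t(A)f\|^2-\|Q_t(B)f\|^2+2Z\big|\le2J^2.\tag{7}$$

*Proof.* Write $P=P_t(A)$, $Q=Q_t(A)$, and $S_s=e^{-s|A-t|}$. Each $S_s$ is a self-adjoint contraction commuting with $P$ and $Q$. The derivative of $S_sQf_s^+$ is $S_sQEf_s^+$, so

$$Qf_0^+=S_TQf_T^+-\int_0^TS_sQEf_s^+\,ds.\tag{8}$$

Likewise, differentiate $S_{u-s}Pf_u^-$ for $u\in[s,T]$ and $S_{s-u}Qf_u^-$ for $u\in[0,s]$. This gives

$$\|Pf_s^-\|\le\|f_T^-\|+\int_s^T\|Ef_u^-\|\,du,\qquad\|S_sQf_0^--Qf_s^-\|\le\int_0^s\|Ef_u^-\|\,du.\tag{9}$$

Hence $\|Qf_0^+\|\le J^+$ and $\|Pf_0^-\|\le J^-$. The first claim follows from the orthogonal decomposition $(P-P_t(B))f=Pf_0^--Qf_0^+$.

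By (9), the vector $R_s=S_sQf_0^--f_s^-$ has norm at most $J^-$. Take the inner product of (8) with $f_0^-$ and use $f_T^+\perp f_T^-$:

$$|\langle Qf_0^+,f_0^-\rangle+Z|=\Big|\langle f_T^+,R_T\rangle-\int_0^T\langle Ef_s^+,R_s\rangle\,ds\Big|\le J^+J^-.$$

The second claim now follows from

$$\|Qf\|^2-\|f_0^-\|^2=\|Qf_0^+\|^2-\|Pf_0^-\|^2+2\langle Qf_0^+,f_0^-\rangle.\qquad\square$$

The role of the gap will be taken by the maximal function $\mu^*(t)=\sup_{a>0}\mu([t-a,t+a])/a$. The Hardy–Littlewood inequality on the line gives

$$|\{\mu^*>\Lambda\}|\le4\|f\|^2/\Lambda.\tag{10}$$

If $\mu^*(t)\le\Lambda$, then $\mu(\{t\})=0$, and integration over level sets gives

$$\int\varphi(|\lambda-t|)\,d\mu(\lambda)\le\Lambda\int_0^\infty\varphi(a)\,da\tag{11}$$

for every nonincreasing $\varphi\ge0$. Put $G_t(s)=\|e^{-s|B-t|}f\|$.

**Lemma 2.** *If $\mu^*(t)\le\Lambda$ and $\operatorname{dist}(t,\operatorname{supp}\mu)\ge h\ge0$, then for all $s>0$ and all vectors $w$,*

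$$G_t(s)^2\le\frac{\Lambda e^{-sh}}s,\qquad\int_0^\infty\langle w,f_u^\pm\rangle^2du\le\pi\Lambda\|w\|^2.\tag{12}$$

*Proof.* For the first bound use (11) with $\varphi(a)=e^{-sh}e^{-sa}$. The second follows from Schur's argument for Hilbert's inequality. Put $d_k=|\beta_k-t|$ and sum only over indices at which $f$ has a nonzero coefficient. By the arithmetic–geometric mean inequality, the integral is at most

$$\sum_{j,k}\frac{|w_jw_kf_jf_k|}{d_j+d_k}\le\sum_jw_j^2\sum_k\frac{f_k^2\sqrt{d_j/d_k}}{d_j+d_k}.$$

By (11), each inner sum is at most $\pi\Lambda$. $\square$

The next theorem determines how large the set of bad thresholds can be for a given perturbation.

**Theorem 3.** *Let $\|f\|=1$, $0<\vartheta\le1$, and $F(t)=\|(P_t(A)-P_t(B))f\|$. Let $\varkappa_1\ge\varkappa_2\ge\cdots$ be the singular values of $E$, and put $S^2=\sum_{i\le\lceil\vartheta^{-2}\rceil}\varkappa_i^2$. Then*

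$$|\{F>\vartheta\}|\le\frac{8\|E\|_{\rm HS}}\vartheta\qquad\text{and}\qquad|\{F>\vartheta\}|\le\frac{48S}\vartheta.\tag{13}$$

*Conversely, let the space be infinite dimensional and $\vartheta\le1/26$. For every compact self-adjoint $E$, there are a finite rank $B\ge0$ and a unit vector $f$ such that $A=B+E$ satisfies $|\{F>\vartheta\}|\ge cS/\vartheta$, with $c$ absolute.*

*Proof.* We may assume $E\ne0$. Let $(\alpha_j,u_j)$ be a complete orthonormal eigensystem of $A$. Put $d_{jk}=|\alpha_j-\beta_k|$ and $p_{jk}=\langle u_j,v_k\rangle$. As in [3, (35)], $\sum d_{jk}^2p_{jk}^2=\|E\|_{\rm HS}^2$.

Suppose that $\mu^*(t)\le\Lambda$ and that $t$ is an eigenvalue of neither operator. Let $\sum_k'$ run over those $k$ for which $t$ separates $\alpha_j$ from $\beta_k$. For these, $d_{jk}=|\alpha_j-t|+|\beta_k-t|$. The Schwarz inequality and (11) give

$$\begin{aligned}F(t)^2=\sum_j\Big({\sum_k}'p_{jk}f_k\Big)^2&\le\sum_j\Big({\sum_k}'f_k^2d_{jk}^{-3/2}\Big)\Big({\sum_k}'p_{jk}^2d_{jk}^{3/2}\Big)\\&\le2\Lambda\sum_j{\sum_k}'\frac{p_{jk}^2d_{jk}^{3/2}}{|\alpha_j-t|^{1/2}}.\end{aligned}$$

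Integrate each term between $\alpha_j$ and $\beta_k$. We obtain $\int_{\{\mu^*\le\Lambda\}}F^2\le4\Lambda\|E\|_{\rm HS}^2$. By (10),

$$|\{F>\vartheta\}|\le4/\Lambda+4\Lambda\|E\|_{\rm HS}^2/\vartheta^2.$$

The choice $\Lambda=\vartheta/\|E\|_{\rm HS}$ proves the first bound.

Next, Lemma 1 gives $F(t)\le G_t(T)+\|E\|\int_0^TG_t(s)\,ds$. Since $\int_{\mathbb R}G_t(s)^2dt=1/s$, Minkowski's inequality with $T=1/(2\|E\|)$ yields

$$\int_{\mathbb R}F(t)^2dt\le8\|E\|.\tag{14}$$

Split $E=E_1+E_2$ spectrally, with $E_1$ carrying the $\lceil\vartheta^{-2}\rceil$ largest singular values. Then $\|E_1\|_{\rm HS}=S$ and $\|E_2\|\le\vartheta S$. At level $\vartheta/2$, apply the first bound to the pair $(B+E_1,B)$ and (14) to the pair $(A,B+E_1)$. The two exceptional sets have measure at most $16S/\vartheta$ and $32S/\vartheta$.

For the converse, let $k=\min\{\lfloor1/(648\vartheta^2)\rfloor,\operatorname{rank}E\}\ge1$. Then $S_0^2=\sum_{i\le k}\varkappa_i^2\ge cS^2$. For $i\le k$, pair the $i$th eigenvector of $E$ with a further eigenvector whose eigenvalue has modulus at most $\varkappa_i/2$, so as to obtain $k$ orthogonal planes. After a rotation by $45^\circ$, $E$ acts on the $i$th plane as

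$$\begin{pmatrix}a_i&d_i\\d_i&a_i\end{pmatrix},\qquad|a_i|\le\tfrac34\varkappa_i,\qquad\tfrac14\varkappa_i\le|d_i|\le\tfrac34\varkappa_i.$$

Give $f$ the norm $\phi_i$ in this plane, where $\phi_i^2=\frac12(1/k+\varkappa_i^2/S_0^2)$. Then $\phi_i\ge18\vartheta$, so $h_i=\varkappa_i\phi_i/(9\vartheta)\ge2\varkappa_i$. Let $B=\operatorname{diag}(b_i+h_i,b_i-h_i)$ on this plane, with the intervals $[b_i-h_i,b_i+h_i]$ disjoint and positive. Let $B=0$ on the complement of the planes.

If $|t-b_i|\le h_i/2$, both projections have rank one on the $i$th plane. The angle $\theta$ between their ranges satisfies

$$\sin\theta\ge\frac{|d_i|}{2\sqrt{h_i^2+d_i^2}}>\frac{\varkappa_i}{9h_i}.$$

Thus $F(t)\ge\phi_i\sin\theta>\vartheta$. These thresholds have total measure $\sum h_i\ge S_0/(13\vartheta)$. $\square$

## 3. The Error Analysis

We first recall the estimates of [3, Lemmas 10 and 11].

**Lemma 4.** *For $0<\delta<1$, with confidence $1-\delta$,*

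$$\|\hat L-L\|_{\rm HS}\le\frac{24\log(4/\delta)}{\sqrt m},\qquad\|U\|\le\frac{32\log(4/\delta)}{\sqrt m}.$$

Together with (3) and the first bound in (13), they control the whole path of the algorithm.

**Corollary 5.** *Let $\ell>0$. With confidence $1-\delta$, all $t>0$ outside a sample dependent set of measure at most $\ell$ satisfy*

$$\|f_t^{\mathbf z}-P_tf_\rho\|\le\Big(\frac{32}t+\frac{192\|f_\rho\|}\ell\Big)\frac{\log(4/\delta)}{\sqrt m}.$$

The exact rates require finer estimates. We use the following inequalities of Pinelis; see [19, Lemma 2] and [20, Theorem 3.5].

**Lemma 6.** *Let $W_1,\dots,W_m$ be independent random vectors in a separable Hilbert space.*

*(i) If they are identically distributed, $\|W_i\|\le b$, and $\mathbb E\|W_i\|^2\le V$, then with confidence $1-\delta$,*

$$\Big\|\frac1m\sum W_i-\mathbb EW_1\Big\|\le\frac{2b\log(2/\delta)}m+\sqrt{\frac{2V\log(2/\delta)}m}.$$

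*(ii) If they are centered and $\|W_i\|\le b_i$, then $\operatorname{Prob}\{\|\sum W_i\|\ge a\}\le2\exp(-a^2/(2\sum b_i^2))$.*

Define the norm $\|W\|_\psi=\sup_{p\ge1}p^{-1}(\mathbb E\|W\|^p)^{1/p}$. The deviation in (i) has $\psi$-norm at most $C(b/m+\sqrt{V/m})$. Conversely, Markov's inequality gives

$$\operatorname{Prob}\{\|W\|>e\|W\|_\psi\log(4/\delta)\}\le\delta/4.\tag{15}$$

From now on $A=\hat L$, $B=L$, and $\eta=\sqrt{\epsilon/m}$.

**Lemma 7.** *Let $m\ge1/\epsilon$.*

*(i) Every $v\in\mathcal H_K$ satisfies $\|Ev\|_\psi\le C(m^{-1/2}\|L^{1/2}v\|+m^{-1}\|v\|)$.*

*(ii) Let $f=Q_{4\epsilon}f$ satisfy the hypotheses of Lemma 2 with $h>0$. Then*

$$\|J\|_\psi\le C\sqrt{\Lambda\eta}\quad(T=1/\eta),\qquad\|J\|_\psi\le C\eta\sqrt{\Lambda/h}\quad(T=\infty).\tag{16}$$

*Moreover, with $\gamma(w)=\int_0^T\langle w,f_s^+\rangle\langle w,f_s^-\rangle\,ds$,*

$$Z=\frac m{m-1}\Big(\frac1m\sum_{i=1}^m\gamma(\xi_i)-\gamma(\bar\xi)\Big),\tag{17}$$

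*where $\mathbb E\gamma(\xi)=0$, $|\gamma(\xi)|\le4\pi\Lambda$, and $\|\gamma(\bar\xi)\|_\psi\le C\Lambda/m$.*

*(iii) If $\rho\in\mathcal P$ and $t\ge\epsilon$, then $\|N_t\|_\psi\le C\nu$.*

*Proof.* (i) By (1),

$$Ev=\frac m{m-1}\Big(\frac1m\sum\langle\xi_i,v\rangle\xi_i-Lv-\langle\bar\xi,v\rangle\bar\xi\Big)+\frac{Lv}{m-1}.$$

Apply Lemma 6(i) to $\langle\xi_i,v\rangle\xi_i$ and to $\langle\xi_i,v\rangle$, using $\mathbb E\langle\xi,v\rangle^2=\|L^{1/2}v\|^2$ and $\|\bar\xi\|\le2$.

(ii) Since $1/m\le\eta$, part (i) gives $\|Ef_s^\pm\|_\psi\le C\eta G_t(s)$. Hence $\|J\|_\psi\le2G_t(T)+C\eta\int_0^TG_t$, and (16) follows from (12). Formula (17) and $\mathbb E\gamma(\xi)=0$ follow from $\langle Lf_s^+,f_s^-\rangle=0$. By (12), $|\gamma(w)|\le\pi\Lambda\|w\|^2$. Finally, Lemma 6(ii) bounds the $\psi$-norm of $\|\bar\xi\|^2$ by $C/m$.

(iii) Let $\hat n=\operatorname{rank}\hat P_\epsilon$. The ranges of $\hat P_\epsilon$ and $Q_\epsilon$ meet in a space of dimension at least $\hat n-\operatorname{rank}P_\epsilon$. Therefore

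$$\hat n\le n+\frac{\operatorname{Tr}(Q_\epsilon\hat LQ_\epsilon)}\epsilon\le n+\frac2{m\epsilon}\sum\|Q_\epsilon\xi_i\|^2.$$

The summands are at most $4$ and have mean at most $n\epsilon$, so $\|\hat n\|_\psi\le Cn$ by Lemma 6(i). By (3), $N_t=\sum\zeta_ia_i$, where the vectors $a_i$ depend only on the inputs and

$$\sum\|a_i\|^2=\frac{\operatorname{Tr}(\hat L^{-1}\hat P_t)}{m-1}\le\frac{2\hat n}{m\epsilon}.$$

Apply Lemma 6(ii) conditionally on the inputs. It gives

$$(\mathbb E\|N_t\|^p)^{1/p}\le C\sigma\sqrt{p/(m\epsilon)}\,(\mathbb E\hat n^p)^{1/(2p)}\le Cp\nu.\qquad\square$$

**Theorem 8.** *Let $\rho\in\mathcal P$ and $0<\tau<1$. There is a set $\mathcal T\subset(\epsilon,2\epsilon]$ of measure at least $(1-\tau)\epsilon$ with the following property. For each $t\in\mathcal T$, $m\ge1/\epsilon$, and $0<\delta<1$, with confidence $1-\delta$,*

$$\|f_t^{\mathbf z}-P_tf_\rho\|\le C\big(\nu+\epsilon^r\Psi+m^{-1/2}\big)\log\frac4\delta,\tag{18}$$

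$$|\Delta_t|\le C\big(\nu^2+\epsilon^{2r}\Phi+\epsilon^rm^{-1/2}+m^{-1}\big)\log^2\frac4\delta.\tag{19}$$

*Only the first two terms of each bound are needed if $r\le1/2$, or if $\tau\le\epsilon^{r-1/2}$ and $D\ge1$.*

*Proof.* Write $f_\rho=f+\tilde f$ with $f=Q_{4\epsilon}f_\rho$. Then $\|f\|\le b:=(4\epsilon)^r$. Put

$$\Lambda=\frac{8b^2}{\tau\epsilon},\qquad h=\frac{\tau\epsilon}{8n}.$$

Let $\mathcal T$ consist of the $t\in(\epsilon,2\epsilon]$ that satisfy $\mu^*(t)\le\Lambda$ and have distance at least $h$ from the spectrum of $L$. By (10), the first condition removes measure at most $\tau\epsilon/2$. The same holds for the second, because at most $2n$ eigenvalues exceed $\epsilon/2$. Fix $t\in\mathcal T$.

We begin with $\tilde f$. For $v$ in the range of $P_{4\epsilon}$, the identity $v=(\hat L-E)L^{-1}v$ gives

$$\|\hat Q_tv\|\le\|EL^{-1}v\|+\|\hat Q_t(tL^{-1}v)\|.$$

On this range $\|tL^{-1}\|\le1/2$. Iterating, and using Lemma 7(i) with $m\epsilon\ge1$, we get

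$$\|\hat Q_t\tilde f\|_\psi\le\sum_{j\ge0}t^j\|EL^{-j-1}\tilde f\|_\psi\le\frac{C\|L^{-1/2}\tilde f\|}{\sqrt m}\le C\Big(\frac b{\sqrt{m\epsilon}}+\frac1{\sqrt m}\Big).\tag{20}$$

For $f$, we choose $T$ so that

$$\|J\|_\psi\le Cb\Psi,\qquad\|Z\|_\psi\le Cb^2\Phi.\tag{21}$$

*Case 1* ($D\le1$). Take $T=0$. Then $J\le b$, $Z=0$, and $\Psi=1$.

*Case 2* ($D>1$). Take $T=1/\eta$ if $D\le n$, and $T=\infty$ otherwise. Since $\Lambda\eta=8b^2/D$ and $\eta\sqrt{\Lambda/h}=8b\sqrt n/D$, the bound on $J$ follows from (16). By the Schwarz inequality and (12),

$$\mathbb E\gamma(\xi)^2\le4\pi\Lambda\int_0^T\langle Lf_s^-,f_s^-\rangle\,ds\le8\pi\Lambda\epsilon\int_0^T\min\Big\{b^2,\frac{\Lambda e^{-sh}}s\Big\}ds.$$

We have $b^2/(\Lambda\eta)=D/8$ and $b^2/(\Lambda h)=n$. Hence the last integral is at most $C\Lambda\log(e+\min\{n,D\})$. Lemma 6(i) and (17) now give

$$\|Z\|_\psi\le C\Lambda\eta\sqrt{\log(e+\min\{n,D\})}\le Cb^2\Phi.$$

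This proves (21). By (3), (4), and (7),

$$\begin{aligned}\|f_t^{\mathbf z}-P_tf_\rho\|&\le\|N_t\|+J+\|\hat Q_t\tilde f\|,\\|\Delta_t|&\le\|N_t\|^2+2|Z|+2J^2+2b\|\hat Q_t\tilde f\|+\|\hat Q_t\tilde f\|^2.\end{aligned}$$

Apply (15) to $N_t$, $J$, $Z$, and $\hat Q_t\tilde f$. Since $\Psi^2\le\Phi$ and $(m\epsilon)^{-1/2}\le\min\{\Psi,\Phi\}$, we obtain (18) and (19). Under either of the final conditions, $m^{-1/2}\le\epsilon^r\min\{1,1/D\}$, and the additional terms are absorbed. $\square$

## 4. The Lower Bounds

The first result concerns each individual distribution. It allows the threshold to be chosen with knowledge of $f_\rho$.

**Theorem 9.** *Suppose that $L$ has infinite rank and $\operatorname{Var}(y\mid x)\ge\sigma_0^2>0$ almost surely. If $Q_tf_\rho=0$ for some $t>0$, then $\sqrt m\inf_{t>0}\|f_t^{\mathbf z}-f_\rho\|$ is bounded in probability. Otherwise it tends to infinity in probability.*

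*Proof.* In the first case, choose such a $t$ outside the spectrum of $L$. Lemma 1 with $T=\infty$, Lemma 4, and (3) give the claim.

In the second case, fix $t_0>0$ outside the spectrum. The two terms in (4) are monotone in $t$ in opposite directions, so

$$\inf_{t>0}\|f_t^{\mathbf z}-f_\rho\|\ge\min\{\|\hat Q_{t_0}f_\rho\|,\|N_{t_0}\|\}.$$

By Lemma 4, $\hat Q_{t_0}\to Q_{t_0}$ and $\hat L^{-1}\hat P_{t_0}\to L^{-1}P_{t_0}$ in norm, in probability. Thus the first entry tends to $\|Q_{t_0}f_\rho\|>0$.

By the central limit theorem, $\sqrt m\,U$ converges in law to a centered Gaussian vector with covariance at least $\sigma_0^2L$. Hence the limit of $\sqrt m\,N_{t_0}$ has covariance at least $\sigma_0^2P_{t_0}$. Its squared norm stochastically dominates $\sigma_0^2\chi_d^2$, where $d=\operatorname{rank}P_{t_0}$. Letting $t_0\to0$ makes $d$ arbitrarily large. $\square$

**For Theorems 11 and 12, assume $2000\le n\le1/\epsilon$ and $m\ge1/\epsilon$.** Let $X$ be the unit ball of $\mathbb R^{\lfloor n\rfloor}$ and $K(x,x')=x\cdot x'$. Then $\mathcal H_K$ is Euclidean space and $L$ is the covariance matrix of $x$. Unused coordinates are set to zero. Learners are measurable and may be randomized.

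Our noise-free examples have a common form. Let $w$ be a centered random vector with $\|w\|\le1/2$, whose covariance has rank at most $n$ and nonzero eigenvalues at least $\epsilon$. Let $v$ lie in the range of this covariance, with $\|v\|=\epsilon^r$. Put

$$x=w+\frac v{2\|v\|},\qquad y=v\cdot x\in[0,1].\tag{22}$$

Then $\xi=w$, $f_\rho=v$, and $\rho\in\mathcal P$.

**Lemma 10.** *Let $\omega$ be uniform on $\{-1,1\}^q$, and let $\mathbf z$ be drawn from $\rho_\omega^m$. Suppose that some $\rho_0$ satisfies $m\chi^2(\rho_\omega\|\rho_0)\le q/8$ for all $\omega$. Then every estimate of $\omega$ has more than $q/8$ wrong entries with probability at least $1-e^{-q/13}\ge1/14$.*

*Proof.* If $\mathbf z$ is drawn from $\rho_0^m$ instead, the number of wrong entries is binomial with parameters $q$ and $1/2$. By Hoeffding's inequality, it is at most $q/8$ with probability at most $e^{-9q/32}$. The likelihood ratio of the two joint laws has second moment at most $e^{q/8}$. By the Schwarz inequality, the same event has probability at most $e^{-5q/64}\le e^{-q/13}$ in the original experiment. $\square$

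**Theorem 11.** *(i) Let $0<\tau\le1/30$. For every learner $\hat f=\hat f(\mathbf z,t)$, there is $\rho\in\mathcal P$ such that the thresholds $t\in(\epsilon,2\epsilon]$ with*

$$\operatorname{Prob}\big\{\|\hat f-P_tf_\rho\|\ge c(\min\{\nu,\epsilon^r\}+\epsilon^r\Psi)\big\}\ge\frac1{30}$$

*form a set of measure greater than $\tau\epsilon$.*

*(ii) For every learner that selects both $\hat t\in(\epsilon,2\epsilon]$ and $\hat f$ from the data, there is a noise-free $\rho\in\mathcal P$ such that, with probability at least $0.99$,*

$$\|\hat f-P_{\hat t}f_\rho\|\ge c\,\epsilon^r\min\Big\{(m\epsilon)^{-1/4},\sqrt{\frac n{m\epsilon\log n}}\Big\}.$$

*Proof.* Take positive integers $k,q$ with $kq\le n/16$, and $h>0$ with $kh\le\epsilon$. For $1\le i\le k$, let $I_i=(\epsilon+(i-1)h,\epsilon+ih]$, with midpoint $t_i$. Put

$$u=\min\{1,\eta/(10h)\},\qquad\theta=\tfrac12\arcsin u.$$

Choose $kq$ orthogonal coordinate planes, divide them into $k$ groups of size $q$, and attach a sign $\omega_j$ to plane $j$. If plane $j$ belongs to group $i$, let $w$ fall in it with probability $8t_i$. Given this event, let $w=\frac12(\cos\beta,\sin\beta)$, where $\beta$ has density

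$$1+\frac h{t_i}\cos2(\beta-\omega_j\theta)=1+\frac h{t_i}\Big(\sqrt{1-u^2}\cos2\beta+\omega_ju\sin2\beta\Big)\tag{23}$$

relative to the uniform distribution. These events have total probability at most $16kq\epsilon\le1$. Otherwise let $w=0$.

The vector $w$ is centered and its covariance is block diagonal. On plane $j$ the eigenvalues are $t_i\pm h/2$, the endpoints of $I_i$, and the upper eigenvector has angle $\omega_j\theta$. Use (22) with $v$ equal to $\epsilon^r(kq)^{-1/2}(1,0)$ in every plane. Note that the target is the same for all $\omega$.

For $t\in I_i$, the second coordinate of $P_tv$ in a plane $j$ of group $i$ is $\epsilon^r(kq)^{-1/2}\omega_ju/2$. Estimate each $\omega_j$ by the sign of the corresponding coordinate of $\hat f$. If more than $q/8$ signs in group $i$ are wrong, then

$$\|\hat f-P_tv\|\ge\frac{\epsilon^ru}{6\sqrt k}\qquad(t\in I_i).\tag{24}$$

Condition on the signs outside group $i$, and define $\rho_0$ by deleting the last term of (23) in that group. Since $h/t_i\le2/3$, the resulting density is at least $1/3$. Thus

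$$m\chi^2(\rho_\omega\|\rho_0)\le mq\cdot8t_i\cdot\frac32\Big(\frac{hu}{t_i}\Big)^2\le\frac{12mqh^2u^2}\epsilon\le\frac q8,$$

and Lemma 10 applies to each group.

For (ii), take

$$q=\lceil13\log n\rceil,\qquad k=\min\{\lfloor n/(16q)\rfloor,\lceil\sqrt{m\epsilon}\rceil\},\qquad h=\epsilon/k.$$

Here $k\ge1$ because $n\ge2000$. Under uniform signs, every group has more than $q/8$ errors with probability at least $1-k/n\ge0.99$. The same therefore holds for some fixed $\omega$. The intervals $I_i$ cover $(\epsilon,2\epsilon]$, and $u=k/(10\sqrt{m\epsilon})$. Hence (24) proves (ii).

For (i), take

$$q=1,\qquad k=\min\{\lfloor n/16\rfloor,\lceil D\rceil\},\qquad h=30\tau\epsilon/k.$$

Then $u/\sqrt k=\min\{k^{-1/2},\sqrt k/(300D)\}\ge c\Psi$. For each $t\in\bigcup I_i$, inequality (24) has probability at least $1/14$ on average over $\omega$. By Fubini's theorem, for some $\omega$ it has probability at least $1/14$ on average over these $t$. Its probability is then at least $1/30$ on a fraction at least $1/14-1/30>1/30$ of $\bigcup I_i$. This gives the term $\epsilon^r\Psi$.

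For the noise term, assume $\sigma>0$ and put $q=\lfloor n/16\rfloor$. Let $x=(x_0,w)$, where $x_0$ is uniform on $\{1/4,1/2\}$. Independently, let $w\in\mathbb R^q$ take each value $\pm e_j/2$ with probability $4\epsilon$, and otherwise vanish. Put

$$a=\min\Big\{\frac\sigma{16\sqrt{m\epsilon}},\frac{\epsilon^r}{\sqrt q}\Big\},\qquad c_r=\frac{64^{-r}}2,\qquad y=c_r\Big(x_0+\frac\sigma4W\Big),$$

where $W=\pm1$ and $\mathbb E(W\mid x)=4a\,\omega\cdot w/\sigma$.

The nonzero eigenvalues are $1/64$ and $2\epsilon$, and $f_\rho=c_r(1,a\omega)$. Thus $\rho_\omega\in\mathcal P$, and $P_tf_\rho=f_\rho$ for all $t\le2\epsilon$. Let $W$ be a fair sign under $\rho_0$. Then $m\chi^2(\rho_\omega\|\rho_0)=32mq\epsilon a^2/\sigma^2\le q/8$. Lemma 10 gives an error of at least $c_ra\sqrt{q/8}\ge c\min\{\nu,\epsilon^r\}$. The same averaging yields a set of thresholds of measure greater than $\epsilon/30$. Choosing the example with the larger bound proves (i). $\square$

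We next show that the logarithm in (19) is necessary. The example couples the eigenfunctions on the two sides of a typical threshold at many scales at once.

**Theorem 12.** *There is an absolute constant $D_0$ with the following property. If $0<\tau\le1/128$ and $D\ge D_0$, then for some $\rho\in\mathcal P$ the thresholds $t\in(\epsilon,2\epsilon]$ with*

$$\operatorname{Prob}\big\{\Delta_t\ge c(\min\{\nu^2,\epsilon^{2r}\}+\epsilon^{2r}\Phi)\big\}\ge\frac1{30}$$

*form a set of measure greater than $\tau\epsilon$.*

*Proof.* In the last example of the preceding proof, $\Delta_t=\|f_t^{\mathbf z}-P_tf_\rho\|^2$. This gives the noise term, so it suffices to obtain $\epsilon^{2r}\Phi$.

Let $k$ be the largest power of two not exceeding $\min\{n/8,\sqrt D\}$. For $D_0\ge1024$ we have $k\ge32$ and $\log k\ge c\log(e+\min\{n,D\})$. Put $b=\epsilon^r$, $\ell=128\tau\epsilon$, and $h=\ell/k$.

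The Haar basis of $\mathbb R^k$ consists of a constant vector and one vector for each dyadic block of length $2p\ge2$. The latter equals $(2p)^{-1/2}$ on the first half of its block, $-(2p)^{-1/2}$ on the second half, and zero elsewhere. Define $w$ as follows:

- for each Haar vector $H$, it takes each of the values $\pm H/2$ with probability $2\epsilon$;
- for $1\le j\le k$, it takes each of the values $\pm e_j/2$ with probability $2jh$;
- otherwise it is zero.

The listed probabilities total at most $8k\epsilon\le1$, and the covariance is $\operatorname{diag}(\epsilon+jh)_{j=1}^k$. Use (22) with $v=bk^{-1/2}(1,\dots,1)$.

Let $t$ lie in the middle half of $(\epsilon+ih,\epsilon+(i+1)h)$, where $0\le i<k$. For $f=v$, the measure $\mu$ has atoms of mass $b^2/k$ and spacing $h$, all at distance at least $h/4$ from $t$. Hence $\mu^*(t)\le\Lambda:=6b^2/\ell$. Lemma 7(ii) applies with $T=\infty$, and

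$$\gamma(w)=\frac{b^2}\ell\sum_{j\le i<l}\frac{w_jw_l}{l-j}.\tag{25}$$

Consider the $M=\log_2k-4$ scales $p=16,32,\dots,k/2$. Call $p$ *favorable* for $i$ if the residue $i'$ of $i$ modulo $2p$ lies in $[p/16,p/8)$. In that case, the Haar vector of the block of length $2p$ containing $i$ satisfies

$$\sum_{j\le i<l}\frac{H_jH_l}{l-j}=\frac1{2p}\sum_{j=1}^{i'}\Big(\sum_{l=i'+1}^p\frac1{l-j}-\sum_{l=p+1}^{2p}\frac1{l-j}\Big)\ge\frac1{32}\Big(\log8-\frac87\Big)\ge\frac1{36}.$$

Each scale is favorable for a fraction $1/32$ of the indices $i$. Therefore at least a fraction $1/63$ of the indices have $M/64$ or more favorable scales. The corresponding thresholds have measure at least $\ell/126>\tau\epsilon$. For each of them,

$$V:=\mathbb E\gamma(w)^2\ge\frac M{64}\cdot4\epsilon\Big(\frac{b^2}{144\ell}\Big)^2,\qquad\text{so}\qquad\sqrt{V/m}\ge\frac{cb^2\sqrt{\log k}}D\ge cb^2\Phi.\tag{26}$$

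The variable $\gamma(w)$ is centered and bounded by $4\pi\Lambda$, and $\Lambda/\sqrt{mV}\le C/D$. The Berry–Esseen theorem gives

$$\operatorname{Prob}\Big\{\frac1m\sum_{j=1}^m\gamma(\xi_j)\le-\sqrt{V/m}\Big\}\ge0.15-\frac CD.$$

There is no noise, so on this event (4), (7), and (17) imply

$$\Delta_t\ge-2Z-2J^2\ge2\sqrt{V/m}-4|\gamma(\bar\xi)|-2J^2.$$

By Lemma 7(ii) and $k\le\sqrt D$,

$$\mathbb E\big(4|\gamma(\bar\xi)|+2J^2\big)\le C\Big(\frac\Lambda m+\frac{\eta^2\Lambda}h\Big)\le\frac{Cb^2k}{D^2}\le\frac{Cb^2}{D^{3/2}}.$$

Markov's inequality and (26) show that $\Delta_t\ge\sqrt{V/m}$ with probability at least $0.15-CD^{-1/2}$. The constants in this example are absolute, so this probability exceeds $1/30$ once $D_0$ is large. $\square$

*Remark 13.* The lower bounds persist under the polynomial decay assumed in [3]. Fix $\alpha>1$, and let $w'\in\ell^2$ have independent symmetric coordinates $\pm c_\alpha l^{-\alpha/2}$, with $\|w'\|=1/2$.

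Take $n=\epsilon^{-1/\alpha}\ge2000$ and append $w'$ independently to the input in each example above. The input space stays compact, $K(x,x)\le5/4$, and $\lambda_l\asymp l^{-\alpha}$ with constants depending only on $\alpha$. The targets, the $\chi^2$ divergences, and (25) are unchanged, so both proofs apply with different constants.

For Theorem 9, take $x=(x_0,w')$ with $x_0$ independent and uniform on $\{1/4,1/2\}$. Use Bernoulli labels with mean $x_0+\sum_l4^{-l}w_l'$. This distribution satisfies the hypotheses of [3, Theorem 13] for every $r\ge1$, but no choice of thresholds gives the rate $m^{-1/2}$.

*Remark 14.* Choosing the threshold from the data is proposed in [3, Remark 14]. For recovering the truncated target, such a choice within $(\epsilon,2\epsilon]$ gains little in the worst case. Let $\sigma=0$ and $r\le1/2$. By Theorem 8, a uniformly random threshold gives error at most $C\epsilon^r\min\{(m\epsilon)^{-1/4},\sqrt{n/(m\epsilon)}\}$ with probability at least $0.98$. Under the assumptions of Theorem 11(ii), the data can improve this order by at most $\sqrt{\log n}$, and not at all when $n\ge\sqrt{m\epsilon}\log n$.

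*Remark 15.* For unrestricted labels in $[0,1]$, as in [3], we have $\sigma=1$ and $m^{-1/2}\le\nu$. Then (18) matches Theorem 11(i) for every $r$, provided $\nu\le\epsilon^r$. We do not claim that the last two terms of (19) are optimal when $r>1/2$ and $\tau>\epsilon^{r-1/2}$.
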